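# Who Should Be Treated When Some Are Unaffected? Exact Minimax Regret under a One-Sided Margin Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fast welfare guarantees for *Empirical Welfare Maximization* (EWM) rest on a margin assumption that rules out a positive share of individuals with zero conditional treatment effect. This paper determines what can be attained when such individuals are present. Outcomes are bounded, the propensity score is known and satisfies strict overlap, and a fixed VC class of policies contains the rule that treats exactly those who are not harmed. A margin assumption with exponent $\alpha$ is imposed only on nonzero effects, or only on negative effects. For classes meeting a mild richness condition, we show that the worst-case regret of EWM is of order $n^{-1/2}$ for every $\alpha$. The minimax regret is much smaller. In the limit superior it equals an explicit constant times $(\rho\log n/n)^{(1+\alpha)/(2+\alpha)}$, where $\rho$ is a combinatorial index of the class, equal to $\lfloor d/2\rfloor$ for linear eligibility scores in $d$ covariates. When $\rho=0$, the minimax rate is $n^{-(1+\alpha)/(2+\alpha)}$. EWM with a vanishing treatment subsidy attains these rates, and attains the constant when $\rho>0$. We also find the exact price of not knowing $\alpha$, and a randomized rule that pays only this price.

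## 1 Introduction

Many programs do nothing for part of the population. Some people never take up the offer, and others would obtain the same services elsewhere. Since it does not matter whether these people are treated, one might expect them to be irrelevant to treatment choice. This paper shows that they change both the best attainable welfare guarantee and the procedure that attains it.

We work in the framework of Kitagawa and Tetenov (2018, henceforth KT). The data are $n$ independent copies of $Z=(Y,D,X)$, with outcome $Y$, binary treatment $D$, and covariates $X\in\mathcal X\subset\mathbb R^{d_x}$. Let $e(x)$ be the propensity score, $m_d(x)=E[Y_d\mid X=x]$, and $\tau=m_1-m_0$. The welfare gain from treating the set $G$ and its sample analog are

$$V(G)=E[\tau(X)1\{X\in G\}],\qquad V_n(G)=E_n[\psi\,1\{X\in G\}],\qquad \psi=\frac{YD}{e(X)}-\frac{Y(1-D)}{1-e(X)}.$$

The EWM rule maximizes $V_n$ over a class $\mathcal G$. The regret of $G$ relative to the first-best set $G^*_{FB}=\{\tau\ge0\}$ is

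$$R(G)=V(G^*_{FB})-V(G)=E\big[|\tau(X)|\,1\{X\in G\triangle G^*_{FB}\}\big].$$

When $\mathcal G$ is a VC class containing $G^*_{FB}$, KT obtain expected regret $O(n^{-1/2})$. They improve this to $O(n^{-(1+\alpha)/(2+\alpha)})$ under the margin assumption $P(|\tau(X)|\le t)\le(t/\eta)^\alpha$. As they note in footnote 11, this assumption excludes $P(\tau(X)=0)>0$. We ask how far their improvement extends once that exclusion is dropped.

For EWM it does not extend at all. Unaffected individuals add noise to $V_n$, and a constrained rule that follows this noise drops beneficiaries along with them. Its worst-case regret returns to order $n^{-1/2}$, even if all nonzero effects are as large as possible (Theorem 2.1).

The loss can be almost entirely avoided. Let $P_n$ be the empirical distribution of $X$, and define the *subsidized EWM* rule

$$\hat G_\lambda\in\arg\max_{G\in\mathcal G}\ \{V_n(G)+\lambda P_n(G)\}.\tag{1.1}$$

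With a suitable subsidy $\lambda\to0$, this rule recovers the exponent $(1+\alpha)/(2+\alpha)$. It needs the margin assumption only for *negative* effects (Theorem 2.2).

Our main result is a lower bound showing that nothing more can be gained (Theorem 2.3). It holds for every VC class meeting a richness condition. It identifies the classes for which an extra logarithm is unavoidable, and for those classes it matches the upper bound in the leading constant, in the limit superior. Finally, although EWM adapts to $\alpha$ at no cost in rate in KT's model, adaptation has a price here. Theorems 2.4 and 2.5 compute it exactly.

### 1.1 Related Literature

The regret criterion follows Manski (2004), and the margin assumption comes from Mammen and Tsybakov (1999) and Tsybakov (2004). Massart and Nédélec (2006) and Zhivotovskiy and Hanneke (2018) study the logarithmic factors that arise for VC classes under bounded noise. Their noise conditions exclude ties, and their bounds leave multiplicative constants undetermined. The case $\rho=0$ below corresponds to finiteness of a one-sided version of the star number of Hanneke and Yang (2015); see also Hanneke (2024).

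Margin assumptions that allow ties are standard for plug-in rules (Audibert and Tsybakov (2007), Luedtke and Chambaz (2017)). Those guarantees require an accurate estimator of $\tau$, whereas we impose no smoothness. Luedtke and Chambaz also show that empirical maximizers have regret $o_P(n^{-1/2})$ at each fixed distribution. To our knowledge, the best *uniform* bound previously available for the models studied here is the $O(n^{-1/2})$ bound of KT.

The closest precedent for the subsidy is the offset that Rigollet and Vert (2009) use to estimate level sets of densities with flat parts. Their plug-in estimator needs the offset under symmetric-difference loss, but not under the analog of regret. Asymmetric thresholds also appear in Tetenov (2012), where they come from asymmetric preferences. Here the loss is symmetric.

Several tools are borrowed. Our packing bound is a form of the shallow packing lemma (Dutta, Ezra and Ghosh (2016), Mustafa (2016)). The lower bound combines a truncated second moment argument, as in Butucea and Ingster (2013), with constrained risk reasoning, as in Brown and Low (1996). The adaptive rule combines a multiscale penalty in the style of Dümbgen and Spokoiny (2001) with the maximal lotteries of Fishburn (1984).

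## 2 Minimax Regret with Unaffected Individuals

### 2.1 Setup and Assumptions

The following conditions, taken from KT, are maintained throughout.

**Assumption 2.1.**

*(UCF)* $(Y_1,Y_0)\perp D\mid X$.

*(BO)* $Y_0,Y_1\in[-M/2,M/2]$.

*(SO)* The propensity score is known and lies in $[\kappa,1-\kappa]$, where $\kappa\in(0,1/2]$.

*(VC)* $\mathcal G$ is a countable class of Borel sets with VC dimension $1\le v<\infty$. It does not vary with $n$.

These imply

$$E[\psi\mid X]=\tau(X),\qquad E[\psi^2\mid X]\le\sigma^2\equiv\frac{M^2}{4\kappa(1-\kappa)}.$$

**Assumption 2.2.** Let $0<\alpha<\infty$ and $0<\eta\le M$.

*(FB)* Some $G^*\in\mathcal G$ equals $\{\tau\ge0\}$ up to a null set.

*(MA0) Margin with ties:* $P(0<|\tau(X)|\le t)\le(t/\eta)^\alpha$ for $0\le t\le\eta$.

*(MA1) One-sided margin:* $P(-t\le\tau(X)<0)\le(t/\eta)^\alpha$ for $0\le t\le\eta$.

Let $\mathcal P_0(\alpha,\eta)$ be the class of distributions satisfying Assumption 2.1, (FB) and (MA0). Define $\mathcal P_1(\alpha,\eta)$ with (MA1) in place of (MA0). Then $\mathcal P_0\subset\mathcal P_1$, and KT's margin class lies in $\mathcal P_0$. We prove upper bounds over $\mathcal P_1$ and lower bounds over $\mathcal P_0$.

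Let $\mathcal P_+$ be the class of distributions satisfying Assumption 2.1 with $\tau(X)\in\{0,M\}$ almost surely. If $\mathcal X\in\mathcal G$, then $\mathcal P_+\subset\mathcal P_0(\alpha,\eta)$ for all $(\alpha,\eta)$.

The next assumption is used only for lower bounds.

**Assumption 2.3.**

*(NT) Nontriviality:* $\mathcal G$ contains $\emptyset$, $\mathcal X$, and at least one other set.

*(DV) Divisibility:* For every finite $S\subset\mathcal X$ there are disjoint infinite sets $C_x\subset\mathcal X$, $x\in S$, with the following property. For each $G\in\mathcal G$, some $G'\in\mathcal G$ contains $C_x$ for all $x\in S\cap G$ and is disjoint from $C_x$ for all $x\in S\setminus G$.

Condition (DV) says that points can be thickened into cells without losing any assignment pattern. It holds if $\mathcal X=\mathcal X'\times\mathcal U$ with $\mathcal U$ infinite and the rules ignore the second component. It also holds for the classes in Section 3.

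The relevant measure of complexity counts the small groups that a rule can leave untreated.

**Definition 2.1.** Let $N_k(m)$ be the maximum, over $S\subset\mathcal X$ with $|S|\le m$, of the number of distinct sets $S\setminus G$, $G\in\mathcal G$, that have at most $k$ elements. The *exclusion index* of $\mathcal G$ is

$$\rho=\sup_{k\ge1}\ \limsup_{m\to\infty}\frac{\log N_k(m)}{\log m}.$$

The class is *regular* if replacing $\limsup$ by $\liminf$ gives the same value.

Sauer's lemma gives $\rho\le v$. We write

$$\theta=\frac{1+\alpha}{2+\alpha},\qquad \xi=\frac{\alpha}{2+\alpha},\qquad \bar\eta=\frac{\alpha\eta}{1+\alpha},$$

and, for $h>0$,

$$r_n(h)=\bar\eta^{-\xi}\Big(\frac{2\sigma^2h\log n}{n}\Big)^{\theta},\qquad \lambda_n(h)=\frac{\bar\eta^{\,\xi}}{2}\Big(\frac{2\sigma^2h\log n}{n}\Big)^{1-\theta}.\tag{2.1}$$

In lower bounds, a "rule" may be randomized and may take values outside $\mathcal G$. All proofs are in Appendix A.

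### 2.2 Slow Convergence of EWM

**Theorem 2.1.** *Suppose that (NT) holds and $\mathcal X$ is infinite.*

*(i) For any choice among empirical maximizers,*

$$\liminf_{n\to\infty}\sqrt n\sup_{P\in\mathcal P_+}E\,R(\hat G_{EWM})>0.$$

*(ii) Let $\mathcal P_+'$ be defined like $\mathcal P_+$ but with $\tau(X)\in\{0,-M\}$. Then*

$$\liminf_{n\to\infty}\sqrt n\,\inf_{\hat G}\sup_{P\in\mathcal P_+\cup\mathcal P_+'}E\,R(\hat G)>0.$$

Together with KT's Theorem 2.1, part (i) shows that the worst-case regret of EWM over $\mathcal P_0(\alpha,\eta)$ is of exact order $n^{-1/2}$ for every $\alpha$.

Part (ii) shows that the direction of the inequality in (FB) matters. Every distribution in $\mathcal P_+\cup\mathcal P_+'$ satisfies (MA0) and has *some* first-best rule in $\mathcal G$, yet no fast rate is possible. If one assumes instead that $\{\tau>0\}\in\mathcal G$, our results apply after the two treatments are exchanged. The class is then replaced by its complements, and the subsidy becomes a fee.

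### 2.3 Exact Optimality of Subsidized EWM

**Theorem 2.2.** *(i) If $\rho>0$ and $\lambda=\lambda_n(\rho\xi)$, then*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_1(\alpha,\eta)}\frac{E\,R(\hat G_\lambda)}{r_n(\rho\xi)}\le1.$$

*(ii) If $\rho=0$ and $\lambda=n^{-1/(2+\alpha)}$, then $\sup_{P\in\mathcal P_1(\alpha,\eta)}E\,R(\hat G_\lambda)=O(n^{-\theta})$.*

The next theorem shows that no procedure does better, even on the smaller class $\mathcal P_0$.

**Theorem 2.3.** *Suppose that Assumption 2.3 holds.*

*(i) If $\rho>0$, then*

$$\limsup_{n\to\infty}\ \inf_{\hat G}\sup_{P\in\mathcal P_0(\alpha,\eta)}\frac{E\,R(\hat G)}{r_n(\rho\xi)}\ge1.$$

*For regular classes the same holds with $\liminf$.*

*(ii) For any $\rho$, $\ \liminf_n n^{\theta}\inf_{\hat G}\sup_{P\in\mathcal P_0(\alpha,\eta)}E\,R(\hat G)>0$.*

For a regular class with $\rho>0$ satisfying Assumption 2.3, the minimax regret over either $\mathcal P_0$ or $\mathcal P_1$ is therefore

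$$(1+o(1))\Big(\frac{1+\alpha}{\alpha\eta}\Big)^{\frac{\alpha}{2+\alpha}}\Big(\frac{\alpha}{2+\alpha}\cdot\frac{M^2}{2\kappa(1-\kappa)}\cdot\frac{\rho\log n}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}.\tag{2.2}$$

**Remark 2.1.** The constant has a simple interpretation. A harmed group of mass $\mu$ can have average harm as small as $\bar t=\bar\eta\mu^{1/\alpha}$. Among individuals who are mostly unaffected, the class offers about $\mu^{-\rho}$ places to hide such a group. It cannot be found until the information $n\mu\bar t^2/(2\sigma^2)$ reaches $\rho\log(1/\mu)$. At that point the welfare loss $\mu\bar t$ is (2.2), and the subsidy in Theorem 2.2(i) is $\bar t/2$.

**Remark 2.2.** The bounds over $\mathcal P_0$ and $\mathcal P_1$ agree. Once ties are allowed, restricting small positive effects does not help to first order. The reason is that a few large effects, scattered among zeros, imitate a small positive effect.

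### 2.4 Unknown Margin Parameters

The subsidy depends on $(\alpha,\eta)$. To remove this dependence, define for $a\in(0,1]$

$$x_n(a)=\min\Big\{1,\frac{\log(1/a)}{\log n}\Big\},\qquad \omega_\epsilon(a)=\sigma\sqrt{\frac{2a\log n}{n}\Big(\rho\,x_n(a)+\frac{1-x_n(a)}2+\epsilon\Big)},$$

with $\omega_\epsilon(0)=0$. Compare two policies by

$$\Gamma(G,G')=V_n(G)-V_n(G')+\omega_\epsilon(P_n(G\setminus G'))-\omega_\epsilon(P_n(G'\setminus G)).$$

Each policy is credited for the group that it treats and its rival does not.

The function $\Gamma$ is antisymmetric, and it depends only on the finitely many assignment patterns in the sample. By the minimax theorem, there is a distribution $\hat\pi$ over representatives of these patterns such that

$$\sum_G\hat\pi(G)\,\Gamma(G,G')\ge0\quad\text{for every }G'\in\mathcal G.\tag{2.3}$$

The *lottery rule* $\hat G_{lot}$ is one draw from $\hat\pi$, so it always takes values in $\mathcal G$.

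**Theorem 2.4.** *There is a sequence $\epsilon=\epsilon_n\to0$, depending only on $(\mathcal G,M,\kappa)$, such that for every $(\alpha,\eta)$,*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_1(\alpha,\eta)}\frac{E\,R(\hat G_{lot})}{r_n\big(\frac{\rho\alpha+1}{2+\alpha}\big)}\le1.$$

*If $\mathcal X\in\mathcal G$, then also $\sup_{P\in\mathcal P_+}E\,R(\hat G_{lot})=O((\log n)^2/n)$.*

**Theorem 2.5.** *Suppose that Assumption 2.3 holds and that $\sup_{P\in\mathcal P_+}E\,R(\hat G)\le n^{-1+o(1)}$. Then for every $(\alpha,\eta)$,*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0(\alpha,\eta)}\frac{E\,R(\hat G)}{r_n\big(\frac{\rho\alpha+1}{2+\alpha}\big)}\ge1.$$

*For regular classes the same holds with $\liminf$.*

A rule that attains the optimal exponent for every $\alpha$ satisfies the hypothesis of Theorem 2.5, because $\mathcal P_+$ lies in every $\mathcal P_0(\alpha,\eta)$. Adaptation therefore replaces $\rho\alpha$ by $\rho\alpha+1$. It costs the factor $(1+1/(\rho\alpha))^\theta$ when $\rho>0$, and a factor of order $(\log n)^\theta$ when $\rho=0$.

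## 3 Application to Eligibility Score Rules

Let $\mathcal X=\mathbb R^d$. To keep the classes countable, take all finite coefficients and thresholds to be rational.

**Proposition 3.1.** *The following classes are regular and satisfy Assumption 2.3.*

*(i) Rules that treat when each of $q\ge1$ affine scores is nonnegative have $\rho=q\lfloor d/2\rfloor$.*

*(ii) Quadrant rules, which impose one upper or lower threshold (possibly infinite) on each covariate, have $\rho=0$.*

For example, take a single score with $d\ge2$, a balanced experiment ($\kappa=1/2$), and $\alpha=1$. The minimax regret is asymptotic to

$$\Big(\frac2\eta\Big)^{1/3}\Big(\frac{2M^2\lfloor d/2\rfloor\log n}{3n}\Big)^{2/3}.$$

For quadrant rules it is of order $n^{-2/3}$. For both classes, the worst-case regret of EWM is of order $n^{-1/2}$. Since (1.1) only adds $\lambda$ to each $\psi_i$, KT's mixed integer programs compute it without modification.

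## 4 Conclusion

When the policy class contains the rule that treats everyone who is not harmed, fast rates require only the negative half of the margin assumption. EWM does not attain them, but a vanishing subsidy does. The remaining cost of allowing unaffected individuals is a logarithmic factor whose presence and coefficient are determined by the exclusion index.

We have not determined the nonadaptive constant when $\rho=0$, and we have not treated growing classes or estimated propensity scores. The lottery rule establishes what is statistically attainable. We make no claim that it can be computed efficiently.

## A Lemmas and Proofs

### A.1 Notation and Basic Lemmas

Write $P(A)$ for $P(X\in A)$. Constants $C$ may depend on $(\mathcal G,M,\kappa)$ and on their subscripts. They may also depend on $(\alpha,\eta)$ where a margin assumption is in force. They never depend on $P$ or $n$, and the same is true of thresholds for "large $n$".

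For a function $g$ of $Z$, let $\nu_g(A)=(E_n-E)[g\,1\{X\in A\}]$ and $\nu=\nu_\psi$. For $G^*\in\mathcal G$, put

$$\mathcal A=\{G^*\setminus G:G\in\mathcal G\},\qquad \mathcal B=\{G\setminus G^*:G\in\mathcal G\}.$$

Both classes have VC dimension at most $v$. With $\varphi(r)=(r/\bar\eta)^{\alpha/(1+\alpha)}$, the quantities $r=r_n(h)$ and $\lambda=\lambda_n(h)$ satisfy

$$r^2=\frac{2\sigma^2h\,\varphi(r)\log n}{n},\qquad \lambda\varphi(r)=\frac r2=\frac{\sigma^2h\log n}{2n\lambda}.\tag{A.1}$$

**Lemma A.1.** *Let $\mathcal C$ be a countable VC class of sets, and let $|g|\le\bar g$, $K\ge1$, $t\ge0$. Below, $C$ depends only on $\bar g$ and the VC dimension of $\mathcal C$.*

*(i) If $P(A)\le a$ for all $A\in\mathcal C$ and $P(\bigcup\mathcal C)\le Ka$, then with probability at least $1-e^{-t}$,*

$$\sup_{A\in\mathcal C}|\nu_g(A)|\le C\Big\{\sqrt{\frac{a(\log(eK)+t)}n}+\frac{\log(eK)+t}n\Big\}.$$

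*(ii) Let $0<\lambda\le\bar g$. Suppose that $P(\bigcup\{A\in\mathcal C:P(A)\le a\})\le Ka$ for all $a\ge1/(n\lambda^2)$. Then with probability at least $1-2e^{-t}$,*

$$\sup_{A\in\mathcal C}\{|\nu_g(A)|-\lambda P(A)\}\le C\,\frac{\log(eK)+t}{n\lambda}.$$

*In particular, the positive part of this supremum has mean at most $C\log(eK)/(n\lambda)$.*

*Proof.* Part (i) is the standard local maximal inequality for VC classes. Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), with envelope $\bar g1_{\bigcup\mathcal C}$ and variance bound $\bar g^2\min\{a,P(\bigcup\mathcal C)\}$, bounds the mean by the displayed expression at $t=0$. The inequality of Bousquet (2002) then gives the tail.

For (ii), apply (i) at $a_j=2^j/(n\lambda^2)$ with $t+j$ in place of $t$, for $j=0,1,\ldots$. The failure probabilities sum to at most $2e^{-t}$. By the arithmetic-geometric mean inequality, the $j$th bound is at most

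$$\frac{\lambda a_j}4+C\,\frac{\log(eK)+t+j}{n\lambda}.$$

This suffices for $j=0$. If $j\ge1$ and $P(A)>a_j/2$, subtracting $\lambda P(A)$ leaves the term $-2^j/(4n\lambda)$, which absorbs $Cj/(n\lambda)$ up to $C'/(n\lambda)$. ∎

Take $g=1$, $K=n$ and $t=3\log n$ in (ii). For $\delta\in(0,1]$, with probability at least $1-4n^{-3}$,

$$|P_n(A)-P(A)|\le\delta P(A)+C_\delta\frac{\log n}n\quad\text{for all }A\in\mathcal A\cup\mathcal B.\tag{A.2}$$

The next lemma handles individuals who are wrongly treated.

**Lemma A.2.** *Let $P\in\mathcal P_1(\alpha,\eta)$. Then $P(B)\le\varphi(|V(B)|)$ for all $B\in\mathcal B$. For $\delta\in(0,1]$,*

$$E\sup_{B\in\mathcal B}\big[|\nu(B)|-\delta|V(B)|\big]_+\le C_\delta n^{-\theta}.$$

*Proof.* We have $\tau<0$ almost surely on $B$, so

$$|V(B)|\ge\int_0^\infty[P(B)-(t/\eta)^\alpha]_+\,dt=\bar\eta P(B)^{1+1/\alpha}.$$

This is the first claim.

For the second, let $\gamma=n^{-1/(2+\alpha)}$ and $H_0=\{-\gamma\le\tau<0\}$. For $j\ge1$ with $2^{j-1}\gamma<M$, let $H_j=\{-2^j\gamma\le\tau<-2^{j-1}\gamma\}$. Then $P(H_j)\le(2^j\gamma/\eta)^\alpha$.

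Lemma A.1(i) with $K=1$ gives $E\sup_B|\nu(B\cap H_0)|\le Cn^{-\theta}$. For $j\ge1$, put $\lambda_j=\delta2^{j-1}\gamma$, so that $\delta|V(B\cap H_j)|\ge\lambda_jP(B\cap H_j)$. Apply Lemma A.1(ii) to the sets $B\cap H_j$ with

$$K=\max\{1,n\lambda_j^2P(H_j)\}\le C2^{j(2+\alpha)}.$$

The contribution of $H_j$ is at most $C_\delta\,j2^{-j}/(n\gamma)$. Sum over $j$ and note that $1/(n\gamma)=n^{-\theta}$. ∎

The next two lemmas handle individuals who are wrongly excluded. They use no margin assumption.

**Lemma A.3.** *(i) If $\rho=0$, then $K_0=\sup_mN_1(m)$ is finite, and $P(\bigcup\{A\in\mathcal A:P(A)\le a\})\le K_0a$ for all $a$.*

*(ii) Let $\delta,a\in(0,1]$. A subfamily of $\{A\in\mathcal A:P(A)\le a\}$ whose members satisfy $P(A\triangle A')>\delta a$ pairwise has at most $C_\delta a^{-\rho-\delta}$ members.*

*Proof.* (i) If $N_1$ is unbounded, keeping only points that can be singled out gives $N_1(m)\ge m$ for all $m$, and hence $\rho\ge1$. So $K_0<\infty$.

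Given finitely many members of $\mathcal A$, take a minimal subfamily with the same union. Each of its members has a point that belongs to no other member. On the set of these points the members have distinct singleton traces, so there are at most $K_0$ of them. The bound follows for finite unions, and then for countable unions.

(ii) It suffices to consider a finite subfamily $\mathcal F$. We use the following theorem of Haussler, Littlestone and Warmuth (1994). For a class of VC dimension at most $v$, there is a predictor $\hat A$, based on $m$ independent points labeled by their membership in $A$, such that $EP(\hat A\triangle A)\le2v/(m+1)$ for each $A$ in the class.

Take $m=\lceil16v/(\delta a)\rceil$ and $k=\lceil64v/\delta\rceil+4$, so that $k\ge4ma$. Call $A$ *good* for a sample if $P(\hat A\triangle A)\le\delta a/2$ and $A$ contains at most $k$ sample points. By Markov's inequality, each $A\in\mathcal F$ is good with probability at least $1/2$. Hence, for some sample, at least half of $\mathcal F$ is good.

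Two good sets with the same labels would be within $\delta a$ of each other, so their traces are distinct. These traces have the form $S\setminus G$, where $S$ is the part of the sample in $G^*$. Thus $|\mathcal F|\le2N_k(m)\le C_\delta m^{\rho+\delta}$. ∎

For $s\in[1/2,1]$ and $\epsilon\in(0,1]$, define

$$h_s(x)=\rho x+\Big(s-\frac{1+x}2\Big)_+,\qquad \omega_{s,\epsilon}(a)=\sigma\sqrt{\frac{2a\log n}n\big(h_s(x_n(a))+\epsilon\big)},$$

with $\omega_{s,\epsilon}(0)=0$. The function $h_s$ is Lipschitz and at most $\rho+1/2$ on $[0,1]$. Also $\omega_{1,\epsilon}=\omega_\epsilon$, and $h_s(\xi)=\rho\xi+s-\theta$ for $s\ge\theta$.

**Lemma A.4.** *For fixed $s$ and $\epsilon$, and all large $n$,*

$$E\sup_{A\in\mathcal A}\big[|\nu(A)|-\omega_{s,\epsilon}(P_n(A))\big]_+\le n^{-s}+\frac{(\log n)^2}n.$$

*Proof.* Let $\delta>0$ be small relative to $\epsilon$. Use the grid of values $\min\{1,(1+\delta)^j/n\}$, $j\ge0$, which has at most $C_\delta\log n$ points. Fix a grid point $a=n^{-x}$ and put

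$$t=\{(s-(1+x)/2)_++\delta\}\log n.$$

Let $\mathcal N$ be a maximal $\delta a$-separated subfamily of $\mathcal A_a=\{A\in\mathcal A:P(A)\le a\}$. By Lemma A.3(ii), $\log|\mathcal N|\le(\rho x+2\delta)\log n$ for large $n$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$\max_{A\in\mathcal N}|\nu(A)|\le\sigma\sqrt{\frac{2a(h_s(x)+3\delta)\log n}n}+\frac{C\log n}n.\tag{A.3}$$

Differences of members of $\mathcal A$ form a VC class. Apply Lemma A.1(i) to the differences of probability at most $\delta a$, with $K=n/\delta$, and to $\mathcal A_a$, with $K=n$. With probability at least $1-2n^{-3}$, both of the following hold:

$$\sup_{A,A'\in\mathcal A:\ P(A\setminus A')\le\delta a}|\nu(A\setminus A')|\le C\sqrt{\frac{\delta a\log n}n}+\frac{C\log n}n,\qquad \sup_{A\in\mathcal A_a}|\nu(A)|\le C\sqrt{\frac an}\,\log n.\tag{A.4}$$

Here $C$ does not depend on $\delta$ once $n\ge1/\delta$.

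When (A.3) and (A.4) hold and $\delta$ is small enough, $\sup_{\mathcal A_a}|\nu|\le\omega_{s,\epsilon/2}(a)+C\log n/n$. When only (A.3) fails, we use the second bound in (A.4). Therefore

$$E\Big[\sup_{\mathcal A_a}|\nu|-\omega_{s,\epsilon/2}(a)-\frac{C\log n}n\Big]_+\le Ce^{-t}\sqrt{\frac an}\,\log n+Cn^{-3}\le Cn^{-s-\delta}\log n.$$

The sum of these bounds over the grid is at most $n^{-s}$ for large $n$.

It remains to pass from the grid to $a'=P_n(A)$. Let $a$ be the smallest grid point that is at least $P(A)$. On the event (A.2), $a\le(1+3\delta)a'+c\log n/n$ for some $c=c_\delta$. We claim that

$$\omega_{s,\epsilon/2}(a)\le\omega_{s,\epsilon}(a')+C_\delta\log n/n.$$

If $a'\le c\log n/(\delta n)$, the left side is at most $C_\delta\log n/n$. Otherwise $a\le(1+4\delta)a'$, and there are two cases.

- If $a\ge a'/\log n$, then $x_n(a)-x_n(a')\to0$ uniformly. The claim follows for small $\delta$ because $h_s$ is Lipschitz and bounded.
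- If $a<a'/\log n$, then $\omega_{s,\epsilon/2}(a)^2\le(\rho+1)\,\omega_{s,\epsilon}(a')^2/(\epsilon\log n)$, and the claim follows for large $n$.

The complement of (A.2) contributes $O(n^{-3})$. Finally, $C_\delta\log n/n+O(n^{-3})\le(\log n)^2/n$ for large $n$. ∎

**Lemma A.5.** *Let $s\in[\theta,1]$ and suppose that $h=h_s(\xi)>0$. Put $\lambda=\lambda_n(h)$ and $r=r_n(h)$. For fixed $\epsilon$ and large $n$,*

$$\omega_{s,\epsilon}(a)\le\lambda a+\frac r2\Big(1+\frac{2\epsilon}h\Big)\quad\text{for all }a\in[0,1].$$

*Proof.* Choose $0<c<\min\{\xi,1-\xi\}$ such that $|h_s(x)-h|\le\epsilon$ whenever $|x-\xi|\le c$. For $x_n(a)$ in that range, the arithmetic-geometric mean inequality gives

$$\omega_{s,\epsilon}(a)\le\lambda a+\frac{\sigma^2(h+2\epsilon)\log n}{2n\lambda},$$

and (A.1) gives the claim. If $x_n(a)>\xi+c$, then $\omega_{s,\epsilon}(a)\le Cn^{-\theta-c/2}\sqrt{\log n}=o(r)$. If $x_n(a)<\xi-c$, then $\omega_{s,\epsilon}(a)/a\le Cn^{-(1-\theta)-c/2}\sqrt{\log n}=o(\lambda)$. ∎

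### A.2 Proofs of Theorems 2.2 and 2.4

For the rule $\hat G$ under study, write $A=G^*\setminus\hat G$, $B=\hat G\setminus G^*$, and $\bar R=E\,R(\hat G)$. Then $R(\hat G)=V(A)+|V(B)|$. Lemma A.2, (A.2) and Jensen's inequality give, for $\epsilon\in(0,1]$,

$$E\nu(B)\le\epsilon\bar R+C_\epsilon n^{-\theta},\qquad EP_n(B)\le(1+\epsilon)\varphi(\bar R)+C_\epsilon\frac{\log n}n.\tag{A.5}$$

*Proof of Theorem 2.2.* Comparing $\hat G_\lambda$ with $G^*$ in (1.1) gives

$$R(\hat G_\lambda)\le\nu(B)+\lambda P_n(B)+\{-\nu(A)-\lambda P_n(A)\}.\tag{A.6}$$

(i) Take $s=\theta$, so that $h=\rho\xi$. Apply Lemma A.5 at $a=P_n(A)$, and then Lemma A.4. This gives

$$\bar R\le E\nu(B)+\lambda EP_n(B)+\frac r2\Big(1+\frac{2\epsilon}h\Big)+n^{-s}+\frac{(\log n)^2}n.\tag{A.7}$$

Put $y=\bar R/r$. By (A.1), $\lambda\varphi(\bar R)=(r/2)\,y^{\alpha/(1+\alpha)}$. Since $n^{-\theta}=o(r)$, substituting (A.5) yields

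$$(1-\epsilon)y\le\frac{1+\epsilon}2\max\{1,y\}+\frac12+\frac\epsilon h+o(1),$$

uniformly over $\mathcal P_1$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\limsup_n\sup_Py\le1$.

(ii) The term in braces in (A.6) equals $-\nu_{\psi+\lambda}(A)-\lambda P(A)$. By Lemmas A.3(i) and A.1(ii), its mean is at most $C/(n\lambda)=Cn^{-\theta}$. Using (A.5) with $\epsilon=1/2$, we obtain

$$\bar R\le C\lambda\bar R^{\alpha/(1+\alpha)}+Cn^{-\theta}.$$

Since $\lambda^{1+\alpha}=n^{-\theta}$, this implies $\bar R\le Cn^{-\theta}$. ∎

*Proof of Theorem 2.4.* Let $\epsilon_n\to0$ so slowly that Lemma A.4 holds with $s=1$ and $\epsilon=\epsilon_n$ for all large $n$. This choice does not involve $(\alpha,\eta)$. Taking $G'=G^*$ in (2.3) and applying that lemma gives

$$\begin{aligned}\bar R&\le E[\nu(B)+\omega_{\epsilon_n}(P_n(B))]+E[-\nu(A)-\omega_{\epsilon_n}(P_n(A))]\\&\le E[\nu(B)+\omega_{\epsilon_n}(P_n(B))]+\frac{1+(\log n)^2}n.\end{aligned}$$

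For $P\in\mathcal P_+$, take $G^*=\mathcal X$. Then $B$ is empty, which proves the second claim.

For $P\in\mathcal P_1(\alpha,\eta)$, fix $\epsilon$, so that eventually $\omega_{\epsilon_n}\le\omega_{1,\epsilon}$. Lemma A.5 at $a=P_n(B)$ gives (A.7) with $s=1$ and $h=(\rho\alpha+1)/(2+\alpha)$. The proof ends as in Theorem 2.2(i). ∎

### A.3 Lemmas for the Lower Bounds

The first lemma shows that heterogeneity within a cell can be hidden from any rule.

Fix $n$, a constant propensity score, disjoint infinite cells $C_x$ indexed by a finite set $S$, and masses $p_x$ summing to one. All outcomes take the values $\pm M/2$. For each integer $L$, a *state* assigns to each cell a list of $L$ pairs $(m_1,m_0)$. Within a list the effects are all nonnegative or all nonpositive, and as $L\to\infty$ the list average converges to a pair $(\bar m_1(x),\bar m_0(x))$. We compare two models.

- In the *fine model*, the mass $p_x$ is spread evenly over $L$ fixed points of $C_x$. The list is assigned to these points in uniformly random order, independently across cells, before sampling.
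- In the *coarse model*, $X\in S$ has masses $p_x$, and the conditional means are $\bar m_d(x)$. An action $u:S\to[0,1]$ specifies the untreated fraction of each cell. With $\bar\tau=\bar m_1-\bar m_0$, its loss is

$$\sum_xp_x\{\bar\tau(x)_+\,u(x)+\bar\tau(x)_-\,(1-u(x))\}.$$

**Lemma A.6.** *For each rule $\hat G$ and each $L$, there is a randomized coarse rule $u$, not depending on the state, with the following property. In each state, the average regret of $\hat G$ in the fine model differs from the expected loss of $u$ by an amount that tends to zero as $L\to\infty$.*

*Proof.* Replace each coarse covariate $x$ by an independent uniform draw from the $L$ points of $C_x$, and run $\hat G$. Let $u(x)$ be the fraction of these points outside $\hat G$.

The probability that some point is sampled twice is at most $n^2/L$. Drawing at most $n$ list entries without replacement differs from drawing with replacement by at most $n^2/L$ in total variation. Outcome probabilities are affine in $(m_1,m_0)$. Hence the total variation distance between the fine sample and the simulated sample tends to zero.

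Now condition on the fine sample, the rule's randomization, and the list entries at the sampled points. Each unsampled point of $C_x$ has conditional expected effect $\bar\tau(x)+o(1)$. The sampled points have total mass at most $n/L$. Effects in a cell have one sign, so regret is linear in them. Its conditional expectation is thus the coarse loss of $u$ plus a uniform $o(1)$. ∎

The next lemma extracts from any class a random excluded group that is hard to guess. For weights $\pi_j$, write $\pi(I)=\sum_{j\in I}\pi_j$.

**Lemma A.7.** *Suppose that (NT) holds. Let $0\le\rho'<\rho$, or let $\rho'=\rho=0$. There are constants $k$ and $c_0>0$ such that, for infinitely many $m$ (all large $m$ if $\mathcal G$ is regular), there exist:*

- *a set $S\subset\mathcal X$ of at most $m$ points, partitioned as $\{x_*\}\cup S_1\cup\dots\cup S_J$ with $1\le J\le k$;*
- *weights $\pi_j\ge c_0$ that sum to one;*
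- *a random tuple $T\in S_1\times\dots\times S_J$ whose set of entries always has the form $S\setminus G$ with $G\in\mathcal G$.*

*Moreover, for every $I\subset\{1,\dots,J\}$ and all points $(x_j)_{j\in I}$,*

$$\Pr(T_j=x_j\text{ for all }j\in I)\le m^{-\rho'\pi(I)}.\tag{A.8}$$

*Proof.* If $\rho=0$, take $G\in\mathcal G$ other than $\emptyset$ and $\mathcal X$. Choose $x_*\in G$, and let $S_1$ be a single point outside $G$.

Otherwise, choose $\rho''\in(\rho',\rho)$ and $k$ such that $N_k(m)\ge m^{\rho''}$ for infinitely many $m$, or for all large $m$ in the regular case. Take a set $S$ and a family of traces that attain $N_k(m)$. For large $m$ we have $|S|\ge2k$, so some point $x_*$ lies in at most half of the traces. Discard the traces that contain it.

Among the rest, keep those of the most common size $k'\ge1$. Color $S\setminus\{x_*\}$ with $k'$ colors. Averaging over random colorings shows that, for some coloring, a fraction at least $k^{-k}$ of the traces contain one point of each color. Order these traces by color and regard them as the paths of a tree of depth $k'$.

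For $j=k',\dots,1$ in turn, group the nodes at depth $j-1$ by $\lfloor\log_2(\text{number of children})\rfloor$, and keep the group that carries the most paths. This step does not change the number of children of any surviving deeper node. At least $m^{\rho''}/(C_k(\log m)^k)$ paths remain, and every node at depth $j-1$ has between $d_j$ and $2d_j$ children, for some $1\le d_j\le m$. The numbers $w_j=\log d_j/\log m\in[0,1]$ therefore sum to at least $\rho''-o(1)$.

Generate a path by choosing a uniform child at each step. Given the past, each value of the $j$th entry has probability at most $m^{-w_j}$. By successive conditioning, any prescribed entries on $I$ have probability at most $\prod_{j\in I}m^{-w_j}$.

Finally, delete from $S$ and from the path all colors with $w_j<\delta=(\rho''-\rho')/(2k)$. For large $m$, the remaining $w_j$ have sum $w>\rho'$. Set $\pi_j=w_j/w\ge\delta/k$. ∎

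Both sharp lower bounds follow from the next lemma.

**Lemma A.8.** *Suppose that Assumption 2.3 holds. Let $s\in[\theta,1]$ and suppose that $h=\rho\xi+s-\theta>0$. If $\sup_{\mathcal P_+}E\,R(\hat G)\le n^{-s+o(1)}$, then*

$$\limsup_{n\to\infty}\ \sup_{\mathcal P_0(\alpha,\eta)}\frac{E\,R(\hat G)}{r_n(h)}\ge1.$$

*For regular classes the same holds with $\liminf$.*

*Proof.* Fix $0<h_1<h_2<h$. Choose $\rho'$ as in Lemma A.7 such that

$$c=\rho'\xi+s-\theta-h_2>0.$$

Put

$$r=r_n(h_1),\qquad\mu=\varphi(r),\qquad\bar t=r/\mu=\bar\eta\mu^{1/\alpha},\qquad b=\bar t/\log n,\qquad m=\lfloor1/(2\mu)\rfloor.$$

Then $m=n^{\xi+o(1)}$, and (A.1) gives

$$n\mu\bar t^2/(2\sigma^2)=h_1\log n.\tag{A.9}$$

As $n$ grows, $m$ takes every large integer value. We restrict attention to those $n$ for which Lemma A.7 applies. In the regular case these are all large $n$.

*Step 1: The distributions.* Take the cells $C_x$, $x\in S$, from (DV). Give mass $\pi_j\mu$ to each $x\in S_j$ and the remaining mass to $x_*$. Let $e\equiv\kappa$. Each cell has one of two lists.

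- An *ordinary* cell has $\lfloor Lb/M\rfloor$ entries $(M/2,-M/2)$, and all other entries are $(0,0)$. Its limiting average is $(b/2,-b/2)$.
- A *harmed* cell has the entries $(-(1-\kappa)t_l,\ \kappa t_l)$, where $t_l=\eta(\mu l/L)^{1/\alpha}$ for $l=1,\dots,L$. Its limiting average is $(-(1-\kappa)\bar t,\ \kappa\bar t)$.

These are valid conditional means for large $n$. In the null state all cells are ordinary, so every fine distribution lies in $\mathcal P_+$.

In state $T$, the cells $T_1,\dots,T_J$ are harmed and the others are ordinary. Then (FB) holds by (DV). The harmed cells have total mass $\mu$, so for $t<\eta$,

$$P(0<|\tau|\le t)=\frac\mu L\,\#\{l:t_l\le t\}\le(t/\eta)^\alpha.$$

Hence every fine distribution lies in $\mathcal P_0(\alpha,\eta)$.

There are finitely many states. Choose $L$ so that the error in Lemma A.6 is at most $n^{-2}$ in all of them, and let $u$ be the resulting coarse rule. Write $Q$ and $P_T$ for the coarse sample laws in the null state and in state $T$.

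The expected loss under $Q$ is at most $n^{-s+o(1)}$, and $b\pi_j\mu=n^{-\theta+o(1)}$. Therefore

$$E_Q\sum_{x\in S_j}u(x)\le n^{\theta-s+o(1)}\quad\text{for each }j.\tag{A.10}$$

*Step 2: Truncation.* Let $\Lambda_x$ be the likelihood ratio, relative to $Q$, for making the single cell $x$ harmed. It is a product over the observations in that cell. For distinct cells, the product of the $\Lambda_x$ is again a likelihood ratio, so it has $Q$-mean one. In particular, $dP_T/dQ=\prod_j\Lambda_{T_j}$.

Since $b=o(\bar t)$, the Kullback–Leibler divergence for one observation from a harmed cell is

$$(1+o(1))\frac{2\bar t^2}{M^2}\{\kappa(1-\kappa)^2+(1-\kappa)\kappa^2\}=(1+o(1))\frac{\bar t^2}{2\sigma^2}.$$

The log likelihood ratio of such an observation is $O(\bar t)$. By (A.9), under $P_T$ the variable $\log\Lambda_{T_j}$ has mean $(1+o(1))\pi_jh_1\log n$ and variance $O(\log n)$. By Chebyshev's inequality, the event

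$$\Omega_T=\{\Lambda_{T_j}\le n^{\pi_jh_2}\text{ for all }j\}$$

has $P_T$-probability $1-o(1)$, uniformly in $T$. Let $\tilde\Lambda_T=1_{\Omega_T}\,dP_T/dQ$.

*Step 3: The second moment.* If $T$ and $T'$ agree exactly on the index set $I$, bound one copy of each shared factor by its truncation level. The remaining product is over distinct cells, so

$$E_Q[\tilde\Lambda_T\tilde\Lambda_{T'}]\le n^{h_2\pi(I)}.$$

Fix $j$. For $x\in S_j$, put $F_x=E_T[\tilde\Lambda_T1\{T_j=x\}]$, where $E_T$ averages over the random tuple. Using an independent copy $T'$ and (A.8),

$$\sum_{x\in S_j}E_QF_x^2\le\sum_{I\ni j}m^{-\rho'\pi(I)}n^{h_2\pi(I)}\le2^k\max_{I\ni j}n^{\pi(I)(s-\theta-c)+o(1)}\le n^{s-\theta-cc_0+o(1)}.\tag{A.11}$$

The last step uses $s\ge\theta$ and $c_0\le\pi(I)\le1$.

*Step 4: The regret.* By the Cauchy–Schwarz inequality, $u^2\le u$, (A.10) and (A.11),

$$E_TE_{P_T}u(T_j)\le o(1)+E_Q\sum_{x\in S_j}u(x)F_x\le o(1)+n^{-cc_0/2+o(1)}\longrightarrow0.$$

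Thus the rule treats almost all of the harmed group. Its average coarse loss is at least

$$\bar t\mu\sum_j\pi_j\{1-E_TE_{P_T}u(T_j)\}=(1-o(1))\,r.$$

By Lemma A.6, its maximum regret over $\mathcal P_0$ is at least $(1-o(1))(h_1/h)^\theta r_n(h)$. Let $h_1\uparrow h$. ∎

### A.4 Proofs of Theorems 2.1, 2.3 and 2.5

*Proof of Theorem 2.1.* (i) Take a set $S$ of $v+1$ points, and let $U$ be an inclusion-minimal subset of $S$ that is not of the form $S\cap G$. Since $\emptyset\in\mathcal G$, the set $U$ contains a point $x_0$. By minimality, $U'=U\setminus\{x_0\}$ is a trace of $\mathcal G$.

Let $e\equiv1/2$. Give $x_0$ mass $n^{-1/2}$, with $Y_1=M/2$ and $Y_0=-M/2$. Spread the remaining mass evenly over the other points, where both potential outcomes equal $\pm M/2$ with equal probabilities. This distribution lies in $\mathcal P_+$.

We have $\sqrt nV_n(\{x_0\})\to M$ in probability. The variables $\sqrt nV_n(\{x\})$, $x\ne x_0$, converge jointly to independent $N(0,M^2/v)$ variables. So, with probability bounded away from zero, they exceed $2M$ on $U'$ and are below $-2M$ on $S\setminus U$, while $0\le\sqrt nV_n(\{x_0\})<2M$.

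Every trace other than $U'$ differs from $U'$ at some point other than $x_0$, because $U$ is not a trace. On this event $U'$ is therefore the unique maximizing trace. It omits $x_0$, so its regret is $Mn^{-1/2}$.

(ii) Apply Lemma A.6 with one cell, $e\equiv1/2$, and $b=M/(4\sqrt n)$. One state uses the ordinary list from the proof of Lemma A.8, and the other uses its negative. The fine distributions lie in $\mathcal P_+$ and $\mathcal P_+'$, respectively.

The two coarse sample laws have Kullback–Leibler divergence at most $3n(b/M)^2=3/16$. By Pinsker's inequality their total variation distance is below $1/2$. The two expected losses, $bE[u]$ and $bE[1-u]$, therefore sum to at least $b/2$. Let $L\to\infty$. ∎

*Proof of Theorem 2.3.* (i) For each $n$, take a rule whose maximum regret over $\mathcal P_0$ is within $n^{-2}$ of the minimax value. By Theorem 2.2, its regret on $\mathcal P_+\subset\mathcal P_0$ is at most $n^{-\theta+o(1)}$. Apply Lemma A.8 with $s=\theta$.

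(ii) Choose $G\in\mathcal G$ with points $x_*\in G$ and $x_1\notin G$. Let $e\equiv1/2$ and let outcomes take the values $\pm M/2$. Put mass $\mu=cn^{-\xi}$ on $x_1$, with $m_1=-m_0=\pm\eta\mu^{1/\alpha}/2$. Put the remaining mass on $x_*$, with effect $M$.

Both distributions lie in $\mathcal P_0$, with $G^*=\mathcal X$ and $G^*=G$ respectively. The divergence between their sample laws is $O(n\mu^{1+2/\alpha})=O(c^{1+2/\alpha})$. For small $c$, the two-point argument just given bounds the minimax regret below by $\eta\mu^{1+1/\alpha}/4$, which is of order $n^{-\theta}$. ∎

*Proof of Theorem 2.5.* Apply Lemma A.8 with $s=1$. ∎

### A.5 Proof of Proposition 3.1

Condition (NT) is immediate. On a finite set, every trace can be realized with no point on a defining hyperplane. There are finitely many traces, so sufficiently small balls around the points give (DV).

(i) The same observation lets us perturb any finite set into general position without losing traces. Clarkson and Shor (1989) show that, for fixed $k$ and $d$, halfspaces cut off $O(m^{\lfloor d/2\rfloor})$ subsets of size at most $k$ from $m$ points in general position. An excluded set of size at most $k$ is a union of $q$ such subsets. Hence $N_k(m)=O(m^{q\lfloor d/2\rfloor})$.

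Conversely, place $m$ points on the curve $(z,z^2,\dots,z^d)$. For small $\epsilon>0$, the polynomial $\prod_{i\le\lfloor d/2\rfloor}(z-z_i)^2-\epsilon$ defines an affine score that is negative at exactly the chosen points $z_i$. So $q$ scores can exclude any $q\lfloor d/2\rfloor$ of the points. This gives the matching lower bound for all large $m$.

(ii) A threshold on one covariate cuts off at most $2k+1$ distinct subsets of size at most $k$. Hence $N_k(m)\le(2k+1)^d$. ∎

## References

Audibert, J.-Y. and A. B. Tsybakov (2007): "Fast Learning Rates for Plug-in Classifiers," *Annals of Statistics*, 35, 608–633.

Bousquet, O. (2002): "A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes," *Comptes Rendus Mathématique*, 334, 495–500.

Brown, L. D. and M. G. Low (1996): "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation," *Annals of Statistics*, 24, 2524–2535.

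Butucea, C. and Y. I. Ingster (2013): "Detection of a Sparse Submatrix of a High-Dimensional Noisy Matrix," *Bernoulli*, 19, 2652–2688.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014): "Gaussian Approximation of Suprema of Empirical Processes," *Annals of Statistics*, 42, 1564–1597.

Clarkson, K. L. and P. W. Shor (1989): "Applications of Random Sampling in Computational Geometry, II," *Discrete & Computational Geometry*, 4, 387–421.

Dümbgen, L. and V. G. Spokoiny (2001): "Multiscale Testing of Qualitative Hypotheses," *Annals of Statistics*, 29, 124–152.

Dutta, K., E. Ezra, and A. Ghosh (2016): "Two Proofs for Shallow Packings," *Discrete & Computational Geometry*, 56, 910–939.

Fishburn, P. C. (1984): "Probabilistic Social Choice Based on Simple Voting Comparisons," *Review of Economic Studies*, 51, 683–692.

Hanneke, S. (2024): "The Star Number and Eluder Dimension: Elementary Observations about the Dimensions of Disagreement," *Proceedings of the 37th Conference on Learning Theory*.

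Hanneke, S. and L. Yang (2015): "Minimax Analysis of Active Learning," *Journal of Machine Learning Research*, 16, 3487–3602.

Haussler, D., N. Littlestone, and M. K. Warmuth (1994): "Predicting {0,1}-Functions on Randomly Drawn Points," *Information and Computation*, 115, 248–292.

Kitagawa, T. and A. Tetenov (2018): "Who Should Be Treated? Empirical Welfare Maximization Methods for Treatment Choice," *Econometrica*, 86, 591–616. Theorem and footnote numbers refer to the version of November 27, 2017.

Luedtke, A. R. and A. Chambaz (2017): "Faster Rates for Policy Learning," arXiv:1704.06431.

Mammen, E. and A. B. Tsybakov (1999): "Smooth Discrimination Analysis," *Annals of Statistics*, 27, 1808–1829.

Manski, C. F. (2004): "Statistical Treatment Rules for Heterogeneous Populations," *Econometrica*, 72, 1221–1246.

Massart, P. and É. Nédélec (2006): "Risk Bounds for Statistical Learning," *Annals of Statistics*, 34, 2326–2366.

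Mustafa, N. H. (2016): "A Simple Proof of the Shallow Packing Lemma," *Discrete & Computational Geometry*, 55, 739–743.

Rigollet, P. and R. Vert (2009): "Optimal Rates for Plug-in Estimators of Density Level Sets," *Bernoulli*, 15, 1154–1178.

Tetenov, A. (2012): "Statistical Treatment Choice Based on Asymmetric Minimax Regret Criteria," *Journal of Econometrics*, 166, 157–165.

Tsybakov, A. B. (2004): "Optimal Aggregation of Classifiers in Statistical Learning," *Annals of Statistics*, 32, 135–166.

Zhivotovskiy, N. and S. Hanneke (2018): "Localization of VC Classes: Beyond Local Rademacher Complexities," *Theoretical Computer Science*, 742, 27–49.
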